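# On the Approximability of Non-convex Image Restoration: A Sharp Threshold beyond Iterative Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edge-preserving restoration combines convex data terms with a penalty that is quadratic for small differences and sublinear for large ones. Iteratively reweighted algorithms find critical points of such energies. We determine, up to a constant factor, how close to the *global* minimum a polynomial time algorithm can get. Let $R$ be the range of gray values in units of the edge threshold. For the truncated quadratic (discrete Mumford–Shah) penalty, the optimal approximation ratio is $\Theta(R^{3/4})$. For $\log(1+t^2)$ it is $\Theta(R^{3/4}/\sqrt{\log R})$. One formula covers all penalties of this kind with regular growth of exponent below one. Huber reweighting and linear lifting are both worse by a power of $R$. The optimal ratio is attained by a multiscale rounding of a semidefinite relaxation. Improving on it by more than a constant is Unique-Games-hard, even for least squares denoising on a weighted 8-connected pixel grid. Both bounds come from the geometry of the Heisenberg group.

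***Keywords*** — *Iteratively reweighted algorithm, non-convex regularization, Mumford–Shah model, semidefinite programming, hardness of approximation, Heisenberg group*

# 1 Introduction

The local theory of non-convex variational models in computer vision is well developed. Ochs, Dosovitskiy, Brox and Pock [21] showed that minimizing a sequence of convex majorizers leads to a critical point under mild assumptions. They also asked which majorizer guarantees the largest decrease, and they studied experimentally how good the resulting local minima are. Behind both questions lies a more basic one: what quality of solution can an efficient algorithm guarantee at all?

We answer this question for problems of the form

$$\min_{u\in[0,R]^V}F(u):=\sum_{i\in V}f_i(u_i)+\sum_{ij\in E}w_{ij}\,\phi(u_i-u_j).\tag{1}$$

Here $(V,E)$ is a graph with weights $w_{ij}\ge0$, the data terms $f_i\ge0$ are convex, and $\phi$ is quadratic near zero and sublinear at infinity. These are the penalties for which the iteratively reweighted Huber algorithm (IRHuber) was introduced in [21]. The table gives the order of the worst-case ratio between the computed and the minimal energy.

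| penalty $\phi(t)$ | IRHuber | best possible in polynomial time |
|---|---|---|
| $\min(t^2,1)$, $\ t^2/(1+t^2)$ | $R$ | $R^{3/4}$ |
| $\log(1+t^2)$ | $R/\log R$ | $R^{3/4}/\sqrt{\log R}$ |
| $(1+t^2)^{\gamma/2}-1$, $\ 0<\gamma<1$ | $R^{1-\gamma}$ | $R^{(1-\gamma)(3-2\gamma)/(4-3\gamma)}$ |

The last column consists of two results. Theorem 1 gives an algorithm with the stated ratio. Theorem 2 shows that a small constant multiple of this ratio is Unique-Games-hard. With the recently released proof of the Unique Games Conjecture [13, 22], this means NP-hard.

The exponent $3/4$ has a simple origin. A relaxed solution of (1) can change its mean value along an edge in two ways: by a small displacement, or by a rare large jump. A convex majorizer cannot tell them apart, but a semidefinite relaxation can. They behave like horizontal and vertical motion in the Heisenberg group. We round with a function that is smooth horizontally and is a staircase vertically. Keeping steps of height $A$ sharp over $J$ dyadic scales costs a factor $AJ^2$ on small displacements. For bounded $\phi$, it reduces the loss on jumps from $R$ to $R/\min(A,J)$. The two losses balance at $A=J=R^{1/4}$. The core of the lower bound is that the cost $AJ^2$ is unavoidable.

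# 2 Related work

Energies of type (1) go back to Blake and Zisserman [5] and to Mumford and Shah [19]. Geman and Reynolds [9] minimized them through quadratic majorizers. The tighter Huber majorizers of [21] have counterparts among graph cut methods [1, 11]. The analysis of these reweighting methods concerns descent and convergence.

Global guarantees are known mainly for finite label sets. Convex penalties can be minimized exactly [12]. The Potts model admits the factor $2$ [6, 14]. Chekuri, Khanna, Naor and Zosin [8] obtained $2+\sqrt2$ for truncated linear penalties and $O(\sqrt M)$ for $\min(t^2,M)$ on integer labels; see also [15]. The latter bound diverges as the label grid is refined. Their linear program is a discrete counterpart of functional lifting [23]. For metric penalties on finite label sets, linear programming is optimal under the Unique Games Conjecture [18]. For the real-valued problem (1), the best guarantee we know of is the elementary one in Proposition 1.

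Hardness is known for general discrete energies [17] and for truncated quadratic regularization with a general linear operator in the data term [2]. These results do not determine the approximability of (1), whose data terms are convex and separable.

Our lower bound uses Raghavendra's theorem [24], which turns semidefinite integrality gaps into hardness. The idea of building an integrality gap on the Heisenberg group is due to Lee and Naor [16], who applied it to Sparsest Cut; see also [7, 20]. The positive definite kernels we use are classical and appear in that work. Inequalities between vertical and horizontal variation were developed in [3, 20]. Our Proposition 5 is of this general kind, but concerns non-convex energies and is proved directly. Rounding by the phase of a complex Gaussian goes back to [10].

# 3 The model

Throughout, $\phi$ is even, continuous, efficiently computable and non-decreasing on $[0,\infty)$. We normalize it by $\phi(1)=1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\phi$. We assume:

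- **(A1)** $\phi(t)\asymp t^2$ for $|t|\le1$.
- **(A2)** $\phi$ is regularly varying with an index $\gamma\in[0,1)$, i.e., $\phi(ct)/\phi(t)\to c^\gamma$ as $t\to\infty$ for every $c>0$.

Set $\kappa(t):=t/\phi(t)$ for $t>0$. Let $\psi$ be the convex Huber function, equal to $t^2$ for $|t|\le1$ and to $2|t|-1$ otherwise.

By Potter's bound [4, Thm. 1.5.6], $\phi(t)\lesssim(t/s)^{(1+\gamma)/2}\phi(s)$ for $1\le s\le t$. Together with (A1), this gives

$$\phi(s+t)\lesssim\phi(s)+\phi(t),\qquad \min(t^2,1)\lesssim\phi(t)\lesssim\psi(t),\tag{2}$$

$$\kappa(s)\lesssim\kappa(T)\quad(1\le s\le T),\qquad \psi(\min(|t|,T))\lesssim\kappa(T)\phi(t)\quad(T\ge1),\tag{3}$$

$$\sum_{k\in\mathbb Z}\frac1{\kappa(2^kt)}\lesssim1\qquad(t>0).\tag{4}$$

The range $R$ is an integer, which we assume to be sufficiently large in terms of $\phi$. Let $A$ be the least solution in $[1,R]$ of $A\,\kappa(A)^3=\kappa(R)$, and put

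$$J:=\lfloor\kappa(A)/4\rfloor,\qquad\alpha(R):=\frac{\kappa(R)}{\kappa(A)}.\tag{5}$$

The number $\alpha(R)$ is the threshold of this paper. It has the orders listed in the table. We will use

$$\alpha(R)\asymp AJ^2\asymp\kappa(R)/J,\qquad J\le A/4,\qquad J\phi(A)\asymp A.\tag{6}$$

Since $\kappa(t)=t^{1-\gamma+o(1)}$, we have $A=R^{(1-\gamma)/(4-3\gamma)+o(1)}\le R^{1/4+o(1)}$. In particular, $J$ is at least a fixed positive power of $R$, and $\kappa(R^{2/3})\le\alpha(R)$.

The data terms are convex, non-negative, Lipschitz continuous and efficiently computable. Let $W$ be one plus the sum of all weights and Lipschitz constants. A randomized algorithm has *ratio* $\beta$ if, for every $\varepsilon\in(0,1)$, it returns $u$ with

$$\mathbb E F(u)\le\beta\min F+\varepsilon$$

in time polynomial in the input size, $R$ and $W/\varepsilon$.

# 4 Convex majorization and lifting

## 4.1 Iteratively reweighted Huber algorithm

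In this subsection, suppose that $\phi$ is piecewise continuously differentiable and that $\phi'/\psi'$ is non-increasing on $(0,\infty)$ and positive on $(0,1)$. All penalties in the table qualify, after rescaling $t$ by a constant if necessary. One step of IRHuber replaces $\phi$ on the edge $ij$ by $\psi$ times the weight $(\phi'/\psi')(|u_i^k-u_j^k|)$, and solves the resulting convex problem. The energy never increases [21, Props. 1 and 3].

**Proposition 1.** *Started from a constant image, IRHuber satisfies $F(u^k)\lesssim\kappa(R)\min F$ for all $k\ge1$. On some instances, $F(u^k)\gtrsim\kappa(R)\min F>0$ for all $k\ge1$.*

*Proof.* The first surrogate majorizes $F$, and it is $\lesssim\kappa(R)F$ by (3). This gives the upper bound.

For the lower bound, take a path of $2R$ edges of weight one. Pin its ends to $0$ and $R$ by steep linear data terms. The first iterate is the ramp with slope $1/2$. All weights remain equal, so the iteration stays there. The ramp costs $2R\phi(1/2)$, whereas a single jump costs $\phi(R)$. □

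## 4.2 Lifting

Fix a finite label set $\Lambda\subset[0,R]$. The lifted linear program chooses probability measures $\mu_i$ on $\Lambda$ and, for every edge, a coupling $\mu_{ij}$ of $\mu_i$ and $\mu_j$. It minimizes

$$\sum_i\int f_i\,d\mu_i+\sum_{ij}w_{ij}\int\phi(x-y)\,d\mu_{ij}(x,y).\tag{7}$$

We introduce two tools that will be used again in Section 6. Let $q$ be a power of two and $d:=R/q$. For $a\in\mathbb Z$ and $z\in\mathbb Z_q$, let $\tilde z$ be the integer in $[a-q,a)$ congruent to $z$, and define

$$\ell_a(z):=d\cdot\operatorname{med}(0,\tilde z,q),$$

where med is the median. Then $\ell_a=0$ for $a\le0$ and $\ell_a=R$ for $a\ge2q$. For uniformly distributed $z$ and all integers $m$,

$$\mathbb P\big(\ell_{a+m}(z)\ne\ell_a(z)\big)\le|m|/q,\qquad|\ell_{a+m}(z+m)-\ell_a(z)|\le d|m|.\tag{8}$$

These are the rare large jump and the small displacement from the introduction.

A *dyadic interval* is an interval $I=[k2^j,(k+1)2^j]\subset[0,2q]$ with integers $j,k\ge0$. For a sequence $y_0,\dots,y_{2q}$, let $\Delta_Iy$ be its increment over $I$. We call $I$ *large* if $|\Delta_Iy|\ge1$.

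**Lemma 1.** *Let $[a,a']$ be a union of $k$ dyadic intervals with disjoint interiors, and let it contain $n$ large dyadic intervals. Then*

$$|y_{a'}-y_a|\le k+n+\sum_{I\subset[a,a']\text{ large},\ |I|=1}|\Delta_Iy|.$$

*Proof.* Start from the $k$ intervals and bisect large pieces of length greater than one as long as possible. At most $k+n$ pieces result. Each of them is a large unit interval or has an increment of modulus less than one. □

**Proposition 2.** *There are an instance and a label grid for which $\min F$ exceeds the optimal value of (7) by a factor $\gtrsim\kappa(R)/\log R$. The same holds for every refinement of the grid.*

*Proof.* Choose $R^4\le q<2R^4$. Take vertices $0,\dots,2q$ with the data terms $u_0^2+(u_{2q}-R)^2$. Join the ends of every dyadic interval by an edge of weight one. Also join $a$ to $a+1$ through a new vertex, by two edges of weight $R$.

Give $a$ and this new vertex the law of $\ell_a(z)$, coupled identically. Use the first coupling in (8) on the dyadic edges, and the second between the new vertex and $a+1$. The value of (7) is then $\lesssim\phi(R)\log q+Rqd^2\lesssim\phi(R)\log R$.

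Now consider any real $u$. If $u_{2q}-u_0<R/2$, or if some edge of weight $R$ has a difference of at least $1/2$, then $F(u)\gtrsim R$. Otherwise no unit interval is large, and Lemma 1 yields at least $R/2-1$ large intervals. Again $F(u)\gtrsim R$. □

# 5 An algorithm with the optimal ratio

We strengthen (7) to the basic semidefinite program, denoted (SDP). It additionally requires real vectors $b_{i,x}$, for $i\in V$ and $x\in\Lambda$, and a unit vector $b_0$ such that

$$\sum_xb_{i,x}=b_0,\qquad\langle b_{i,x},b_{i,y}\rangle=\mu_i(x)\mathbf 1_{x=y},\qquad\langle b_{i,x},b_{j,y}\rangle=\mu_{ij}(x,y)\quad(ij\in E).\tag{9}$$

## 5.1 A multiscale staircase

Let $S$ be the continuous function with $S(0)=0$ that has slope $A$ on the *ramps* $[lA,lA+1]$, $l\in\mathbb Z$, and is constant between them. Put $S_\vartheta(t):=\vartheta+S(t-\vartheta)$.

For $k\ge1$, let $\delta_k:=2^{-k}$ and $\Omega_k:=2\pi/\delta_k$. A number $\zeta\in\mathbb C\setminus\{0\}$ defines the lattice $\{t:e^{\mathrm i\Omega_kt}=\zeta/|\zeta|\}$ of spacing $\delta_k$. Let $c_k^\zeta$ map each real number to the nearest lattice point, with ties broken downwards.

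Let $N_1,N_2,\dots$ have a fixed smooth radial density supported in the complex unit disc, and let $U$ be uniform on $[0,1]$, all independent. For $n\le J$ and $\xi\in\mathbb C^n$, define

$$G_n(t;\vartheta,\xi):=\mathbb E_{N,U}\;S_\vartheta\circ c_1^{\xi_1+N_1/J}\circ\dots\circ c_n^{\xi_n+N_n/J}(t+\delta_nU).\tag{10}$$

This function is non-decreasing in $t$ and smooth in $\xi$, and $|G_n(t;\vartheta,\xi)-t|\le2A$. It commutes with translations:

$$G_n\big(t+s;\vartheta+s,(e^{\mathrm i\Omega_ks}\xi_k)_k\big)=G_n(t;\vartheta,\xi)+s.\tag{11}$$

In the next two lemmas, $\vartheta$ is uniform on $[0,A]$ and the $\xi_k$ are standard complex Gaussians, all independent. Adding a number of modulus at most $1/J$ to $\xi_k$ shifts its lattice by at most $r_k\delta_k$, where

$$r_k:=\min\Big(1,\frac1{J|\xi_k|}\Big),\qquad\mathbb E\,r_k\lesssim\frac1J.\tag{12}$$

We call a random non-decreasing map $\Phi$ *unbiased* if $\mathbb E[\Phi(t')-\Phi(t)]=t'-t$ for all $t,t'$. The map $S_\vartheta$ is unbiased, and so is $c_k^\zeta$ when $\zeta$ has a rotation invariant law. Compositions of independent unbiased maps are unbiased.

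**Lemma 2** (horizontal variation)**.** *Let $\rho\ge0$. Let the pairs $(\xi_k,\xi_k')$ be independent of each other and of $\vartheta$, each consisting of jointly circular standard Gaussians with the real correlation $e^{-\Omega_k\rho}$. Then, for every $t$ and $n\le J$,*

$$\mathbb E\big(G_n(t;\vartheta,\xi')-G_n(t;\vartheta,\xi)\big)^2\lesssim AJ^2\rho.$$

*Proof.* Expand $G_n$ in Hermite polynomials of $\xi$. A component of degree $n_k$ in $\xi_k$ has the correlation $\exp(-\rho\sum_kn_k\Omega_k)\ge1-\rho\sum_kn_k\Omega_k$. Hence the left-hand side is

$$\lesssim\rho\sum_{k\le n}\Omega_k\,\mathbb E|\nabla_{\xi_k}G_n|^2.\tag{13}$$

Fix $k$, and let $\Gamma(\zeta)$ be the integrand of (10) with $\zeta$ in place of $\xi_k+N_k/J$. Move the derivative onto the density of $N_k$, whose gradient is bounded and has integral zero. With $Y$ independent and uniform on the unit disc, Jensen's inequality gives

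$$\mathbb E|\nabla_{\xi_k}G_n|^2\lesssim J^2\,\mathbb E|\Gamma(\xi_k+Y/J)-\Gamma(\xi_k)|^2\le4AJ^2\,\mathbb E|\Gamma(\xi_k+Y/J)-\Gamma(\xi_k)|.$$

The maps applied after $c_k$ form an unbiased map that is independent of its two arguments. The last expectation therefore equals $\mathbb E|c_k^{\xi_k+Y/J}(t')-c_k^{\xi_k}(t')|$, where $t'$ is independent of $(\xi_k,Y)$.

The two lattices differ by a shift $\sigma$ with $|\sigma|\le r_k\delta_k$. Given $\sigma$, their position is uniform by rotation invariance. The nearest points differ by $|\sigma|$, except with probability $|\sigma|/\delta_k$, and they never differ by more than $\delta_k$. The expectation is thus at most $2\mathbb E|\sigma|\lesssim\delta_k/J$.

We obtain $\mathbb E|\nabla_{\xi_k}G_n|^2\lesssim AJ\delta_k$. Since $\Omega_k\delta_k=2\pi$ and $n\le J$, the claim follows from (13). □

**Lemma 3** (vertical variation)**.** *Let $n$ be independent and uniform in $\{1,\dots,J\}$. For all real $t$ and $\tau$,*

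$$\mathbb E\,\phi\big(G_n(t+\tau;\vartheta,\xi)-G_n(t;\vartheta,\xi)\big)\lesssim|\tau|/J.$$

*Proof.* We may assume $\tau>0$. Denote the increment by $\Delta$. If $\tau\ge A$, then $\Delta\le5\tau$ and $\phi(\Delta)\lesssim\tau/\kappa(\tau)\lesssim\tau/J$. Let $\tau<A$, and fix $n$ for the moment.

For a nearest point map $c$, we have $c(t)>y$ if and only if $t>c^*(y)$, where $c^*(y)$ is the midpoint of the lattice cell containing $y$. Consequently, the derivative of $G_n$ in $t$ is the measure $A\sum_l\nu_l$. Here $\nu_l$ is the law, given $(\vartheta,\xi)$, of

$$Y_n-\delta_nU,\qquad Y_k:=\big(c_k^{\xi_k+N_k/J}\big)^*(Y_{k-1}),$$

and $Y_0$ is uniform on the $l$-th ramp of $S_\vartheta$. Each $\nu_l$ has density at most $1/\delta_n$ and is supported within distance one of its ramp.

We show that this support is small. Let $M_k$ be the set of cell midpoints of the unperturbed lattice of $\xi_k$. Let $B_1$ consist of the at most seven points of $M_1$ within distance one of the ramp. Let $B_{k+1}$ consist of the points of $M_{k+1}$ within distance

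$$\delta_{k+1}\big(\tfrac12+2r_k+r_{k+1}\big)$$

of $B_k$. Since $|Y_{k+1}-Y_k|\le\delta_{k+1}/2$, induction shows that $Y_k$ is always within $r_k\delta_k$ of $B_k$. Thus $\nu_l$ is supported on $|B_n|$ intervals of length $3\delta_n$.

Condition on $\vartheta$ and on all moduli $|\xi_k|$. The lattices $M_k$ then have independent uniform positions. Each point of $B_k$ therefore gives rise to $1+4r_k+2r_{k+1}$ points of $B_{k+1}$ on average. By (12),

$$\mathbb E|B_n|\le7\prod_{k\le n}\mathbb E\,e^{6r_k}\le7\big(1+O(1/J)\big)^J\lesssim1.$$

By (11), the probability that $\Delta\ne0$ does not depend on $t$. We average it over $t\in[0,A]$, where only $O(1)$ ramps matter, and obtain

$$\mathbb P(\Delta\ne0)\lesssim(\tau+\delta_n)/A.$$

The density bound gives $\Delta\lesssim A\min(1,\tau/\delta_n)$. Distinguishing the cases $\tau\ge\delta_n$ and $\tau<\delta_n$, we find

$$\mathbb E\,\phi(\Delta)\lesssim\frac\tau{\kappa(A)}+\frac\tau{\kappa(2^nA\tau)}.$$

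Averaging over $n$ and using (4) completes the proof. □

**Proposition 3.** *Let $m_i$ be real numbers and let $v_i$ be unit vectors in a complex Hilbert space. Define real numbers $\rho_{ij},s_{ij},\tau_{ij}$ by*

$$\langle v_j,v_i\rangle=1-\rho_{ij}+\mathrm is_{ij},\qquad\tau_{ij}:=m_j-m_i-s_{ij}.$$

*Draw $n$ and $\vartheta$ as above. Independently for each $k$, draw a centered circular Gaussian vector $(\xi_{k,i})_i$ with*

$$\mathbb E\,\xi_{k,j}\overline{\xi_{k,i}}=\exp\big(\Omega_k(\langle v_j,v_i\rangle-1)\big).$$

*Then $\hat u_i:=G_n(m_i;\vartheta,(\xi_{k,i})_k)$ satisfies $|\hat u_i-m_i|\le2A$ and*

$$\mathbb E\,\phi(\hat u_j-\hat u_i)\lesssim AJ^2\rho_{ij}+|\tau_{ij}|/J.$$

*Proof.* The covariance matrices are positive semidefinite by Schur's product theorem. Fix $i,j$ and drop these indices from $\rho,s,\tau$. Put $t:=m_i$, $\xi_k:=\xi_{k,i}$ and $\xi_k':=e^{-\mathrm i\Omega_ks}\xi_{k,j}$. The correlation of $\xi_k$ and $\xi_k'$ is $e^{-\Omega_k\rho}$. By (11),

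$$\begin{aligned}\hat u_j-\hat u_i={}&\big[s+G_n(t+\tau;\vartheta-s,\xi')-G_n(t+\tau;\vartheta,\xi')\big]\\&+\big[G_n(t+\tau;\vartheta,\xi')-G_n(t;\vartheta,\xi')\big]+\big[G_n(t;\vartheta,\xi')-G_n(t;\vartheta,\xi)\big].\end{aligned}$$

The first bracket is an average of terms $S(y-\vartheta+s)-S(y-\vartheta)$ with $y$ independent of $\vartheta$. Such a term has modulus at most $A|s|$ and mean modulus $|s|$. The second moment of the bracket is therefore at most $As^2\le2A\rho$, where we used $|\langle v_j,v_i\rangle|\le1$.

Lemmas 3 and 2 bound the other two brackets. The claim follows from (2) and $\psi(t)\le t^2$. □

## 5.2 The algorithm and its analysis

It remains to extract $m_i$ and $v_i$ from (SDP) and to protect the data terms. For $x\in\mathbb R^4$, let $x_{(1)}\le\dots\le x_{(4)}$ be its ordered entries, and set $M(x):=(x_{(2)}+x_{(3)})/2$.

**Algorithm 1** (Semidefinite staircase rounding)**.**

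- *Relaxation: Solve (SDP) on a uniform grid $\Lambda\subset[0,R]$ of mesh $h$.*
- *Features: With $X\sim\mu_i^{\otimes4}$, set*

$$u_i^-:=\mathbb EX_{(2)},\quad u_i^+:=\mathbb EX_{(3)},\quad m_i:=\mathbb EM(X),\quad v_i:=\sum_{x\in\Lambda^4}e^{\mathrm iM(x)}\,b_{i,x_1}\otimes\dots\otimes b_{i,x_4}.$$

- *Rounding: Draw $\hat u$ as in Proposition 3 and return $u_i:=\operatorname{med}(u_i^-,\hat u_i,u_i^+)$.*

**Theorem 1.** *Under (A1) and (A2), Algorithm 1 has ratio $O(\alpha(R))$ for problem (1), on every weighted graph.*

*Proof.* We compare $F(u)$ with (7) term by term.

*Data terms.* Since $u_i\in[u_i^-,u_i^+]$ and $f_i$ is convex and non-negative,

$$f_i(u_i)\le\max\big(\mathbb Ef_i(X_{(2)}),\mathbb Ef_i(X_{(3)})\big)\le4\int f_i\,d\mu_i.$$

*Edges before clipping.* Fix an edge $ij$. Let $(X_k,Y_k)$, $k=1,\dots,4$, be independent with law $\mu_{ij}$. Write

$$Z_k:=|X_k-Y_k|,\qquad Z:=Z_1,\qquad P:=\mathbb E\phi(Z),\qquad\Delta:=M(Y)-M(X).$$

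By (9), the $v_i$ are unit vectors and $\langle v_j,v_i\rangle=\mathbb Ee^{\mathrm i\Delta}$. As $|\Delta|\le\max_kZ_k$, the estimates (2) and (3) give

$$\rho_{ij}=\mathbb E(1-\cos\Delta)\lesssim P,\qquad|\tau_{ij}|=|\mathbb E(\Delta-\sin\Delta)|\lesssim\mathbb E\psi(\Delta)\lesssim\kappa(R)P.$$

By Proposition 3 and (6),

$$\mathbb E\,\phi(\hat u_j-\hat u_i)\lesssim\alpha(R)P.\tag{14}$$

*Clipping.* We prove the same bound for $u_j-u_i$ in three cases.

1. Suppose $\mathbb EZ>A$. Then $|u_j-u_i|\le|m_j-m_i|+4A\le8\,\mathbb EZ$. Also, $\mathbb EZ\le\psi(\mathbb EZ)\lesssim\kappa(R)P$ by Jensen's inequality and (3). Hence $\phi(u_j-u_i)\lesssim\mathbb EZ/\kappa(A)\lesssim\alpha(R)P$.

2. Suppose that $u_i^+-u_i^-$ and $u_j^+-u_j^-$ are both at least $4A$. Neither value is clipped, so (14) applies.

3. Otherwise $\mathbb EZ\le A$ and, by symmetry, we may assume $u_i^+-u_i^-<4A$. Let $\Theta$ be the distribution function of $\mu_i$. Then

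$$u_i^+-u_i^-=6\int_0^R\Theta^2(1-\Theta)^2.$$

   Three independent samples from $\mu_i$ have the expected range $3\int_0^R\Theta(1-\Theta)$. By the Cauchy–Schwarz inequality, this is at most $3\sqrt{AR}$.

   Replace $X_k$ by $Y_k$ for one $k$ at a time. The two middle order statistics always lie between the minimum and the maximum of the other three entries. The $k$-th replacement therefore changes each of them by at most $\min(Z_k,\Xi_k)$, where $\Xi_k$ is the range of those three entries. The variable $\Xi_k$ is independent of $Z_k$, and

$$\mathbb E\,\Xi_k\le3\sqrt{AR}+3A\le T:=R^{2/3}.$$

   Concavity of the minimum yields $|u_j^\pm-u_i^\pm|\le4\,\mathbb E\min(Z,T)$. By (2), Jensen's inequality and (3),

$$\phi(u_j^\pm-u_i^\pm)\lesssim\mathbb E\,\psi(\min(Z,T))\lesssim\kappa(T)P\le\alpha(R)P.$$

   The median is 1-Lipschitz in the maximum norm, so this estimate and (14) settle the case.

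*Discretization and running time.* Rounding a minimizer of $F$ to the grid shows that the value of (SDP) is $\lesssim\min F+Wh$. It suffices to take $h$ of order $\varepsilon/(RW)$.

The averages in (10) can be evaluated to root mean square error $h$ by polynomially many samples. This adds $O(Wh)$ to the regularization term. It does not affect the bound on the data terms, because we clip afterwards. Since $\Omega_k\le2^{J+3}$ and $J\le R$, polynomially many bits suffice for solving (SDP) and sampling the Gaussians, at a further additive error $O(Wh)$. □

# 6 A matching lower bound

## 6.1 An instance on the Heisenberg group

Take $q:=2^{J-2}$ and $d:=R/q$, so that dyadic intervals have exactly $J$ different lengths. Let $L$ be the largest power of four with $dL^2\le1$. Since $J$ grows like a power of $R$,

$$\log L\asymp J,\qquad R^3\le\sqrt L,\qquad L<q.\tag{15}$$

Let $Q:=\{0,\dots,L\}^2$. For $p=(x,y)$ and $p'=(x',y')$, put $s(p,p'):=xy'-yx'$. The vertices of the instance are the pairs $(p,a)\in Q\times\mathbb Z$. All vertices with $a\le0$ are merged into one vertex $\bot$, and all those with $a\ge2q$ into one vertex $\top$.

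For a sequence $y$ and for an oriented nearest neighbor edge $e=(p,p')$ of $Q$, define

$$C(y):=\sum_{I\text{ dyadic}}\phi(\Delta_Iy)+J\sum_{a=0}^{2q-1}\phi(y_{a+1}-y_a),$$

$$D(e):=\sum_{a\in\mathbb Z}\phi\big(u(p',a+s(p,p'))-u(p,a)\big).$$

The *vertical energy* $\mathcal V(u)$ is the average of $C(u(p,\cdot))$ over $p\in Q$. The *horizontal energy* $\mathcal H(u)$ is the average of $D(e)$ over $e$. Our instance of (1) is

$$F^\star(u):=u_\bot^2+(u_\top-R)^2+\frac{\mathcal V(u)}{J\phi(R)}+\frac{\mathcal H(u)}R.\tag{16}$$

**Proposition 4.** *If $\Lambda\supset d\mathbb Z\cap[0,R]$, then (SDP) has value $\lesssim1$ on the instance (16).*

*Proof.* Let $\omega$ range over the $q$ multiples of $2\pi/q$ in $(-\pi,\pi]$. For $r\ge0$ and $n\in\mathbb Z_q$, set

$$\pi_r(n):=\frac1q\sum_\omega e^{-r|\omega|/2+\mathrm i\omega n}.$$

Then $\pi_0$ is the point mass at zero. For $r>0$, summing the geometric series with $\varrho:=e^{-\pi r/q}$ gives

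$$\pi_r(n)=\frac1q\cdot\frac{(1-\varrho^2)\big(1-(-1)^n\varrho^{q/2}\big)}{|1-\varrho e^{2\pi\mathrm in/q}|^2}.$$

Thus $\pi_r$ is a probability distribution, and

$$\pi_1(n)\lesssim n^{-2}\qquad(1\le|n|\le q/2).\tag{17}$$

Regard $p,p'$ as complex numbers. For $\omega\ge0$, the kernel

$$e^{-\omega|p-p'|^2/2-\mathrm i\omega s(p,p')}=e^{-\omega|p|^2/2}\,e^{\omega p\overline{p'}}\,e^{-\omega|p'|^2/2}$$

is positive semidefinite, and so is its complex conjugate. We multiply the kernel for each $\omega$ by $e^{\mathrm i\omega(z'-z)}$ and sum. This shows that there are real vectors $g_{p,z}$, for $p\in Q$ and $z\in\mathbb Z_q$, with

$$\langle g_{p,z},g_{p',z'}\rangle=\tfrac1q\,\pi_{|p-p'|^2}\big(z'-z-s(p,p')\big)\ge0.$$

For fixed $p$ these vectors are orthogonal. The sums $\sum_zg_{p,z}$ are unit vectors with pairwise inner products one, so they all equal one vector $b_0$. Define

$$b_{(p,a),x}:=\sum_{z:\,\ell_a(z)=x}g_{p,z}.$$

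This is consistent at $\bot$ and $\top$. It defines a feasible point of (SDP) whose data terms vanish.

A vertical edge couples $\ell_a(z)$ with $\ell_{a+m}(z)$. By (8), the dyadic intervals of one length cost at most $2\phi(R)$ in total. The relaxed vertical energy is therefore at most $4J\phi(R)$.

A horizontal edge couples $\ell_a(z)$ with $\ell_{a+s}(z+s+n)$. Here $|s|\le L$, the variable $z$ is uniform, and $n\sim\pi_1$ is independent and represented with $|n|\le q/2$. By (8), the labels differ by at most $d|s+n|$, except with conditional probability $|n|/q$. By (2), the cost of the edge is

$$\lesssim\phi(dL)+\mathbb E\,\phi(dn)+\phi(R)\,\mathbb E|n|/q.$$

The first term is $\lesssim d^2L^2\le d$. The second is $\lesssim d\sum_k1/\kappa(2^kd)\lesssim d$, by (17) and (4). The third is $\lesssim\phi(R)J/q=dJ/\kappa(R)\lesssim d$.

Each sum $D(e)$ contains at most $3q$ edges that are not loops. The relaxed horizontal energy is thus $\lesssim qd=R$. □

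## 6.2 Real images have large energy

A sequence with small vertical energy skips most gray values.

**Lemma 4.** *For every real sequence $y_0,\dots,y_{2q}$, the set $\bigcup_a(y_a-A,y_a+A)$ has measure $\lesssim C(y)+A$.*

*Proof.* Suppose $|y_{a'}-y_a|\ge A$. We claim that the terms of $C(y)$ belonging to subintervals of $[a,a']$ sum to $\gtrsim A$.

The interval $[a,a']$ is a union of at most $2J\le A/2$ dyadic intervals. By Lemma 1, either it contains $A/4$ large intervals, or its large unit increments have total modulus at least $A/4$. In the first case the claim is immediate. In the second case, we use $\phi(t)\gtrsim\min(t,A)/\kappa(A)$ for $t\ge1$. The second sum in $C(y)$ then contributes $\gtrsim J\phi(A)\asymp A$.

Now scan the sequence, and start a new block whenever the value differs by at least $A$ from the first value of the current block. By the claim, there are $\lesssim1+C(y)/A$ blocks. Each contributes a set of measure at most $4A$. □

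The next proposition shows that such sharp steps force a large horizontal energy.

**Proposition 5.** *Every real $u$ satisfies $F^\star(u)\gtrsim\alpha(R)$.*

*Proof.* We may assume $u_\bot\le R/4$ and $u_\top\ge3R/4$, since otherwise $F^\star(u)\ge R^2/16$. By (6), we may also assume $\mathcal V(u)\le c_1R$ for a small constant $c_1$ of our choice. It remains to prove

$$\mathcal H(u)\gtrsim AJ^2R.\tag{18}$$

*Step 1: width and position of a step.* Let $c$ be uniform on $[3R/8,5R/8]$. Define

$$\eta_c(y):=\big(1-|y-c|/A\big)_+,\qquad\chi_c(y):=\frac1A\int_{-\infty}^y\eta_c.$$

Since $A\le R/8$, the function $\eta_c$ vanishes at $u_\bot$ and $u_\top$, while $\chi_c(u_\bot)=0$ and $\chi_c(u_\top)=1$. The following sums are therefore finite:

$$K_c(p):=\sum_{a\in\mathbb Z}\eta_c(u(p,a))^2,\qquad t_c(p):=\sum_{a\in\mathbb Z}\big(\chi_c(u(p,a))-\mathbf 1_{a>0}\big).$$

They measure the width and the position of the passage through the level $c$ on the line above $p$.

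Let $p_0$ be uniform in $\{0,\dots,L/2\}^2$. By Lemma 4, $\mathbb P(K_c(p_0)>0)\lesssim(\mathcal V(u)+A)/R$. For small $c_1$, we obtain

$$\mathbb P\big(K_c(p_0)=0\big)\ge1/2.\tag{19}$$

*Step 2: a narrow step is expensive to move.* Let $y$ and $y'=y+\Delta$ be real numbers. Then

$$|\chi_c(y')-\chi_c(y)|+|\eta_c(y')^2-\eta_c(y)^2|\lesssim\frac{\eta_c(y)\sqrt{\phi(\Delta)}}A+\phi(\Delta).\tag{20}$$

For $|\Delta|\le1$, this follows from (A1) and the fact that $\eta_c$ is $1/A$-Lipschitz. For $|\Delta|>1$, the left-hand side is at most $2\le2\phi(\Delta)$.

For $e=(p,p')$, let $D_c(e)$ be the part of the sum $D(e)$ in which $|u(p,a)-c|<A$. Then

$$\mathbb E_cD_c(e)\le8A\,D(e)/R.\tag{21}$$

Write $s=s(p,p')$. Shifting the index of summation gives

$$\sum_a\big[\chi_c(u(p',a+s))-\chi_c(u(p,a))\big]=t_c(p')-t_c(p)+s.$$

We sum (20) over $a$ and apply the Cauchy–Schwarz inequality:

$$|t_c(p')-t_c(p)+s|+|K_c(p')-K_c(p)|\lesssim\frac{\sqrt{K_c(p)D_c(e)}}A+D(e).\tag{22}$$

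*Step 3: around a loop, a step must move or widen.* Let $m\le L/2$, and suppose $K_c(p_0)=0$. Traverse the square with side $m$ and lower left corner $p_0$ counterclockwise, starting at $p_0$. We claim that

$$m^2\lesssim\sum_{e=(p,p')\text{ on the square}}\Big(\frac{\sqrt{K_c(p)D_c(e)}}A\,\mathbf 1_{K_c(p)\le m^2}+D(e)\Big).\tag{23}$$

If $K_c$ exceeds $m^2$ somewhere on the square, sum the bound (22) for $K_c$ up to the first such point.

Otherwise, sum the bound (22) for $t_c$ around the whole square. The differences of $t_c$ cancel, and the numbers $s(p,p')$ add up to twice the enclosed area, which is $2m^2$. This proves (23).

*Step 4: summation over scales.* Average (23) over $p_0$ and $c$, using (19). An oriented edge lies on at most $m$ of the squares. After division by $m^2$, we get

$$1\lesssim\frac1A\,\mathbb E_{e,c}\Big[\sqrt{D_c(e)}\;\frac{\sqrt{K_c(p)}}m\,\mathbf 1_{\sqrt{K_c(p)}\le m}\Big]+\frac{\mathcal H(u)}m,$$

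where $e=(p,p')$ is a uniform oriented edge of $Q$.

We sum this inequality over the powers of two $m\in[\sqrt L,L/2]$. By (15), there are $\asymp J$ of them. For every $x\ge0$, the sum of $x/m$ over the powers of two $m\ge x$ is at most $2$. With Jensen's inequality and (21), we conclude

$$J\lesssim\frac1A\,\mathbb E_{e,c}\sqrt{D_c(e)}+\frac{\mathcal H(u)}{\sqrt L}\lesssim\sqrt{\frac{\mathcal H(u)}{AR}}+\frac{\mathcal H(u)}{\sqrt L}.$$

Hence $\mathcal H(u)\gtrsim\min(AJ^2R,\,J\sqrt L)=AJ^2R$, which is (18). □

Propositions 4 and 5, together with the proof of Theorem 1, show that the worst-case gap between $\min F$ and (SDP) is $\Theta(\alpha(R))$. This statement needs no complexity assumption.

## 6.3 Hardness

We now apply the abstract result recalled as Theorem 3 in the appendix.

**Theorem 2.** *Let $\phi$ satisfy (A1) and (A2). For every sufficiently large fixed $R$, there are constants $0<a<b$ with $b/a\gtrsim\alpha(R)$ such that it is Unique-Games-hard to distinguish $\min F\le a$ from $\min F\ge b$. This holds for denoising energies*

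$$F(u)=\lambda\|u-g\|_2^2+\sum_{ij}w_{ij}\,\phi(u_i-u_j),\qquad g\in\{0,R\}^V,$$

*on a two-dimensional 8-connected pixel grid with polynomially bounded non-negative weights.*

*Proof.* Regard (16) as a weighted sum of the three cost functions $x^2$, $(x-R)^2$ and $\phi(x-y)$. Normalize its weights to sum to one. By Propositions 4 and 5, there are $a_0,b_1>0$ with $b_1/a_0\gtrsim\alpha(R)$ such that its relaxed value is at most $a_0$ and its real minimum is at least $b_1$. These numbers do not depend on $\Lambda\supset d\mathbb Z\cap[0,R]$.

Choose $\Lambda$ so fine that rounding to $\Lambda$ changes each of the three cost functions by at most $a_0$. For every instance of total weight one, the minima over $\Lambda^V$ and $[0,R]^V$ then differ by at most $a_0$. By Theorem 3, it is Unique-Games-hard to distinguish instances with real minimum at most $2a_0$ from those with real minimum at least $b_1-2a_0$.

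It remains to draw such an instance on a pixel grid. Let its vertices be $1,\dots,n$, with data terms $\lambda_iu_i^2+\lambda_i'(u_i-R)^2$. In the square $[-3n,3n]^2$, represent the vertex $i$ by the pixels on the two lines

$$x-y=2i\qquad\text{and}\qquad x+y=2i+1.$$

By parity, all these lines are disjoint as sets of pixels. The pixel $(i+j,j-i)$ on the first line of $i$ is adjacent to the pixel $(i+j+1,j-i)$ on the second line of $j$. For $i=j$, this edge joins the two lines of $i$ into a tree. For $i<j$, we give it the weight $w_{ij}$.

Let $B:=C_0n^2$ with a large integer constant $C_0$. Prolong the first line of $i$ beyond the square by $\lfloor B\lambda_i\rfloor$ pixels with $g=0$ and $\lfloor B\lambda_i'\rfloor$ pixels with $g=R$. All other pixels in a bounding rectangle get $g=0$. Set $\lambda:=1/B$. Give the weight $B^2$ to all edges of the $n$ trees, and the weight zero to all edges not yet mentioned.

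For images in $[0,R]$ that are constant on each tree and zero elsewhere, the old and the new energy differ by $O(n^2R^2/B)$. Conversely, each tree has $O(B)$ edges. By (2) and the Cauchy–Schwarz inequality, an image of bounded energy therefore oscillates by only $O(B^{-1/2})$ on each tree. By uniform continuity, the two minima differ by at most $a_0$ if $C_0$ is large.

The theorem follows with $a:=3a_0$ and $b:=b_1-3a_0$. □

Since $a$ and $b$ are constants, the additive error allowed in Section 3 does not help an algorithm. Given [22], no algorithm has a ratio below a fixed positive multiple of $\alpha(R)$ unless $\mathrm{NP}\subset\mathrm{BPP}$.

# 7 Prototypes for computer vision applications

The denoising models on which IRHuber was tested in [21] have the form

$$\min_u\ \lambda\|u-g\|_r^r+\sum_i\log\big(1+\mu|Du|_i^2\big),\qquad r\in\{1,2\},\quad g\in[0,1]^V,$$

where $|Du|_i$ is the Euclidean length of the discrete gradient. Clipping to $[0,1]$ does not increase the energy. By (2), $\phi(\sqrt{s^2+t^2})\asymp\phi(s)+\phi(t)$, so the isotropic regularizer is within constant factors of the one in (1).

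After rescaling, $R\asymp\sqrt\mu$. Proposition 1 gives the ratio $O(\mu^{1/2}/\log\mu)$, and Theorem 1 improves it to $O(\mu^{3/8}/\sqrt{\log\mu})$. IRHuber can be started from the output of Algorithm 1. It keeps the global guarantee because it decreases the energy, and for $r=2$ it converges to a critical point by [21, Thm. 2].

The shape of the penalty at the origin is decisive. The non-smooth penalty $\min(|t|,1)$ admits the ratio $2+\sqrt2$ for every $R$, by applying [8] on a fine grid. Its counterpart $\min(t^2,1)$ admits only $\Theta(R^{3/4})$. Smoothing the kink thus makes the global problem harder by a polynomial factor.

# 8 Conclusion

We determined the approximability of first-order restoration energies with convex data terms and penalties satisfying (A1) and (A2). The threshold is $\Theta(\alpha(R))$, which is $\Theta(R^{3/4})$ for the discrete Mumford–Shah model. Huber reweighting and linear lifting miss it by a power of $R$, while the basic semidefinite relaxation attains it.

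The results are worst-case and asymptotic in $R$. We have not optimized the constants, and Algorithm 1 is not meant to compete with reweighting in speed. The lower bound uses spatially varying weights and diagonal neighbors, so it does not apply to unweighted or 4-connected grids. Vector-valued images and non-convex total generalized variation are not covered.

# 9 Appendix

## 9.1 From integrality gaps to hardness

We state Raghavendra's theorem for unary and binary costs and in minimization form. This follows from the version for bounded payoffs by changing the sign and rescaling.

Fix a finite set $\Lambda$ and a finite family of real-valued cost functions on $\Lambda$ and $\Lambda^2$. An *instance* is a convex combination of such functions, each applied to one or two variables. Its *semidefinite value* is the minimum of the corresponding objective (7) under the constraints (9).

**Theorem 3** (Raghavendra [24])**.** *Suppose that some instance has semidefinite value at most $a$ and minimum at least $b$. Then, for every $\eta\in(0,(b-a)/2)$, it is Unique-Games-hard to distinguish instances with minimum at most $a+\eta$ from instances with minimum at least $b-\eta$.*
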